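# Sparse Filters with Bounded Condition Number for Matérn Covariances at Arbitrary Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

Inversion-free estimating equations for a Gaussian process retain a fixed fraction of the Fisher information if the covariance matrix of the filtered data has a bounded condition number. Sparse filters with this property have been established only under restrictions on the sites. We prove that they exist for every set of sites. Let $K$ be a Matérn covariance matrix of any smoothness $\nu>0$ at any $n$ distinct points of $\mathbb R^d$, with or without a nugget. Then some matrix $F$, with at most $2n$ rows and at most $k$ nonzero entries per row, satisfies $K^{-1}\preceq F^TF\preceq CK^{-1}$, where $k$ and $C$ depend only on $d$ and $\nu$. The constants we obtain are very large, and $F$ comes from a semidefinite program. We also give an explicit recursive filter with a bound of the same form. It costs $O(n\log n)$ operations when the ratio of the range to the smallest spacing is polynomial in $n$. With either filter, the Godambe information of the inversion-free equations is at least a fraction of the Fisher information that does not depend on the sites, provided that the true covariance matrix is within a fixed factor of $K$.

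## 1 Introduction

Statistical computations with a Gaussian process observed at $n$ sites are limited by the covariance matrix $\Sigma(\boldsymbol\theta)$ of the data $\boldsymbol y$. This matrix is dense, so factoring it takes $O(n^3)$ operations. It is also badly conditioned when sites are close together, so iterative methods converge slowly.

Anitescu *et al.* (2017) proposed estimating equations that require no linear solves with $\Sigma$. They proved that the Godambe information matrix $\mathcal E$ of these equations and the Fisher information matrix $\mathcal I$ satisfy

$$\mathcal E\succeq \operatorname{cond}(\Sigma)^{-2}\,\mathcal I. \tag{1}$$

The guarantee of Stein *et al.* (2013) for stochastic score equations also depends on the condition number. Both methods therefore rely on a *filter*, a cheaply applied matrix that makes the covariance of the transformed data well conditioned.

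For Matérn-type processes, Stein *et al.* (2012) proved that difference filters give a bounded condition number for particular values of the smoothness, on the line and on regular lattices. Chen (2013) extended the approach to irregular grids through a discrete Laplace operator. Keshavarz *et al.* (2019) obtained root-$n$ consistency of filtered inversion-free estimators in dimension $d\le3$, assuming that the $i$th neighbor of every site lies at a distance of order $(i/n)^{1/d}$.

Other constructions have related restrictions. Schäfer *et al.* (2021) showed that sparse inverse Cholesky factors of the type introduced by Vecchia (1988) reach accuracy $\epsilon$ with $O(n\log^d(n/\epsilon))$ nonzero entries, for Green's functions of elliptic operators at evenly spread sites. Geoga and O'Neil (2026) use such factors as preconditioners at scattered sites. Multiscale bases give bounded condition numbers on grids (Harbrecht and Rosi, 2026). Actual designs, however, may have clusters on many scales, or may lie close to curves and surfaces, where local polynomial fits degenerate.

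This difficulty is familiar in analysis, because the Matérn precision matrix gives the smallest Sobolev norm of a function interpolating the data. For Hölder norms, the finiteness principle of Brudnyi and Shvartsman (1994) and Fefferman (2005) says that subsets of bounded size determine the smallest norm up to a constant. For the Sobolev space $W^{m,p}(\mathbb R^d)$ with $p>d$, Fefferman *et al.* (2014) express it through $O(n)$ linear functionals, which may involve auxiliary sums over many sites. Gaussian processes require $p=2$, and that result then applies only on the line.

In this work we show that a sparse filter exists for every dimension, smoothness and set of sites, with no logarithmic factor in either the sparsity or the condition number. The proof uses B-spline refinement to transfer the interpolation problem to a tree. We then establish a finiteness principle on trees with arbitrary edge weights, and convex duality turns that principle into a sparse quadratic form.

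Section 2 states the results and their consequence for estimation. In §3 we describe the explicit filter and the computational costs. In §4 we treat the power-law kernel and show why nearest-neighbor filters cannot suffice. Section 5 discusses limitations, and the appendices contain the proofs.

## 2 Filters and Estimating Equations

Let $x_1,\dots,x_n$ be distinct points of $\mathbb R^d$, let $\nu>0$, and put $s=\nu+d/2$. For arbitrary $\tau_1,\dots,\tau_n\ge0$, define

$$K_{ij}=\int_{\mathbb R^d}\frac{\cos\{\xi^T(x_i-x_j)\}}{(1+|\xi|^2)^{s}}\,d\xi+\tau_i^2\,1_{\{i=j\}}. \tag{2}$$

The sites and the $\tau_i$ are unrestricted. Hence, after a linear change of coordinates and a rescaling of the data, (2) includes every variance, range and geometric anisotropy.

**Theorem 1.** *There are constants $k$ and $C$, depending only on $d$ and $\nu$, with the following property. For every matrix $K$ of the form (2), there is a matrix $F$ with at most $2n$ rows, each having at most $k$ nonzero entries, such that*

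$$K^{-1}\preceq F^TF\preceq C\,K^{-1}. \tag{3}$$

*Proof.* See Appendix C. □

Thus $F$ has full column rank, and the nonzero eigenvalues of $FKF^T$ lie in $[1,C]$. Equivalently, every Matérn precision matrix is spectrally equivalent to a matrix with $O(n)$ nonzero entries.

With $\tau_i=0$, the theorem is also a statement about Sobolev spaces. For $s>d/2$, the least squared $W^{s,2}(\mathbb R^d)$ norm of an interpolant is comparable to a sum of $2n$ squares, each involving at most $k$ data values. To our knowledge this was not known for $d\ge2$, even for $W^{2,2}(\mathbb R^2)$.

The next result gives up sparsity of the rows in return for a fast construction. Let $h=\min_{i\ne j}|x_i-x_j|$ and $J=1+\max\{0,\log_2(1/h)\}$.

**Theorem 2.** *The filter constructed in §3, multiplied by a constant depending only on $d$ and $\nu$, satisfies (3) with $C=C(d,\nu)$. It can be set up in $O(n(J+\log n))$ arithmetic operations, and $F$ and $F^T$ can be applied in $O(nJ)$ operations. If the sites lie in a fixed bounded set and $h\ge cn^{-1/d}$ for a fixed $c>0$, they can be applied in $O(n)$ operations.*

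*Proof.* See Appendix A. □

Now let $\boldsymbol y\sim N(\mathbf 0,\Sigma(\boldsymbol\theta))$, and suppose that the derivatives $\Sigma_i=\partial\Sigma/\partial\theta_i$ are linearly independent. Put $A=F^TF$ for either filter. The inversion-free equations for the filtered data are

$$\boldsymbol y^TA\Sigma_iA\boldsymbol y-\operatorname{tr}(A\Sigma_iA\Sigma)=0,\qquad i=1,\dots,p. \tag{4}$$

They are unbiased, and they are the stationarity conditions for $\boldsymbol y^TA\Sigma A\boldsymbol y-\frac12\operatorname{tr}(A\Sigma A\Sigma)$.

**Corollary 1.** *At any $\boldsymbol\theta$ for which $cK\preceq\Sigma(\boldsymbol\theta)\preceq c\rho K$ with some $c>0$, the Godambe information matrix of (4) satisfies $\mathcal E\succeq(C\rho)^{-2}\mathcal I$. Here $\mathcal I$ is the Fisher information of the full data.*

*Proof.* The vector $A^{1/2}\boldsymbol y$ is an invertible transformation of $\boldsymbol y$, so it has the same Fisher information. Its covariance matrix has condition number at most $C\rho$. Apply (1) to this vector. □

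Suppose, for example, that there is no nugget and that the spectral density of the process lies between two positive multiples of $(1+|\xi|^2)^{-s}$. Then $\rho$ is at most the ratio of these multiples, whatever the sites are. A single filter therefore serves for all variances, and for all ranges and anisotropies in a compact set.

## 3 Computational Considerations

**The explicit filter.** Let $m=\lfloor s\rfloor+1$. Let $\mathcal P$ be the space of real polynomials on $\mathbb R^d$ of degree less than $m$, and let $D=\dim\mathcal P$.

A *cube* of level $j=j(Q)\ge0$ is a set $Q=2^{-j}(z+(0,m+1)^d)$ with $z\in\mathbb Z^d$. Let $\beta_Q$ be the tensor-product cardinal B-spline of degree $m$ that is positive exactly on $Q$. The B-splines of each level sum to one and obey the refinement relation

$$\beta_Q=\sum_{j(R)=j(Q)+1}\pi(Q,R)\,\beta_R,\qquad \pi(Q,R)\ge0,\qquad \sum_Q\pi(Q,R)=1. \tag{5}$$

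When $\pi(Q,R)>0$, we call $R$ a child of $Q$ and $Q$ a parent of $R$; in that case $R\subset Q$. Cubes without sites are ignored. A cube is *crowded* if it contains at least two sites. Every parent of a crowded cube is crowded.

Write $\|P\|_Q^2$ for the mean of $P^2$ over $Q$. Starting from the finest cubes, define quadratic functions of $P\in\mathcal P$ by

$$U_Q(P)=\min_{P'\in\mathcal P}\left\{4^{\nu j(Q)}\|P'-P\|_Q^2+V_Q(P')\right\},$$

$$V_Q(P)=\begin{cases}\sum_R\pi(Q,R)\,U_R(P), & Q\text{ crowded},\\ \beta_Q(x_i)\,\{y_i-P(x_i)\}^2/\tau_i^2, & x_i\text{ the only site in }Q.\end{cases} \tag{6}$$

When $\tau_i=0$, the last line means the constraint $P(x_i)=y_i$. Only the cubes of level zero and the children of crowded cubes are needed. The filter is defined by

$$|F\boldsymbol y|^2=\sum_{j(Q)=0}U_Q(0). \tag{7}$$

Each step resembles a multiscale Kalman update (Chou *et al.*, 1994), except that a cube has several parents. The construction never evaluates the covariance function.

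**The sparse filter.** We seek positive semidefinite matrices $A_S$, each supported on a set $S$ of at most $k$ sites, with $K^{-1}\preceq\sum_SA_S\preceq CK^{-1}$. This is a semidefinite program of size $n^{O(k)}$, and Theorem 1 shows that it is feasible. The algorithm of Batson *et al.* (2012) then reduces a solution to $2n$ rows, at the cost of a constant factor in $C$.

**Cost of estimation.** With the filter of Theorem 1, forming $A\Sigma$ and evaluating one equation in (4) take $O(n^2)$ operations for a dense $\Sigma$. This is the same order as for the unfiltered equations. With the filter of Theorem 2 the cost is $O(n^2J)$. Either matrix $A$ is also a preconditioner: conjugate gradients solve a system in $K$ to relative error $\epsilon$ in the $K$-norm in $O(\log(1/\epsilon))$ iterations, uniformly over the sites.

## 4 Examples

### 4.1 The Power-Law Kernel

Theorem 1 extends to the generalized covariance with spectral density $|\xi|^{-2s}$. This is the power-law kernel with exponent $2\nu$ used by Anitescu *et al.* (2017). Let $K^0$ be its matrix, and let the columns of $B$ form a basis of the contrasts, the vectors that annihilate polynomials of degree at most $\lfloor\nu\rfloor$.

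Let $K^\gamma$ correspond to the density $(\gamma^2+|\xi|^2)^{-s}$. As $\gamma\downarrow0$, the variance $\lambda^TK^\gamma\lambda$ increases to $\lambda^TK^0\lambda$ if $\lambda$ is a contrast, and to infinity otherwise. Since $\boldsymbol y^T(K^\gamma)^{-1}\boldsymbol y=\max_\lambda(2\lambda^T\boldsymbol y-\lambda^TK^\gamma\lambda)$, the precision matrices decrease to $\Pi=B(B^TK^0B)^{-1}B^T$.

The filters given by Theorem 1 are bounded for $\gamma\le1$, so a subsequence converges. The limit has at most $2n$ rows with at most $k$ nonzero entries each, and satisfies $\Pi\preceq F^TF\preceq C\Pi$. In particular, its rows are contrasts.

### 4.2 Nearest-Neighbor Filters

The rows in Theorem 1 may combine sites that are not near neighbors, and this cannot be avoided. Fix $k_0$ and take $\tau_i=0$. Place two clusters of more than $k_0$ sites in a ball of radius $\epsilon$, with the gap between the clusters larger than their diameters. Suppose that each row of $F$ involves only one site and its $k_0$ nearest neighbors. Then no row meets both clusters.

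Let $\boldsymbol y$ equal $1$ at all sites, and let $\boldsymbol y'$ equal $1$ on one cluster and $-1$ on the other. Then $|F\boldsymbol y|=|F\boldsymbol y'|$. By (8) below, $\boldsymbol y^TK^{-1}\boldsymbol y$ stays bounded as $\epsilon\to0$. For sites $i,j$ in different clusters, however,

$$\boldsymbol y'^TK^{-1}\boldsymbol y'\ge 4/(K_{ii}+K_{jj}-2K_{ij})\to\infty.$$

Thus no filter of this kind satisfies (3) uniformly over the sites.

## 5 Conclusions

For Matérn covariances, the bounded condition number required by the inversion-free approach can be achieved at any set of sites with a bounded number of nonzero entries per row. The resulting loss of information is bounded independently of the design.

The results have several limitations. Our bound on $k$ is doubly exponential in $D$, so Theorem 1 is a structural statement and not a practical algorithm. The recursion (6) is the candidate for computation, but we have not studied its constants or its behavior in floating-point arithmetic. Both filters depend on the smoothness and on the nugget. Finally, Corollary 1 compares information matrices at a parameter value. It does not assert asymptotic normality or uniqueness of the root of (4).

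---

# Appendices

An unsubscripted $C$ denotes a constant that depends only on $d$ and $\nu$, and only on $d$ and $m$ in Appendix B. It may change from line to line.

## A Reduction to a Tree and Proof of Theorem 2

Let $\|G\|_s^2$ be the multiple of $\int(1+|\xi|^2)^s|\hat G|^2$ for which the integral in (2) is the reproducing kernel. The minimum-norm interpolation formula gives

$$\boldsymbol y^TK^{-1}\boldsymbol y=\min\Big\{\|G\|_s^2+\sum_i|e_i|^2:\ y_i=G(x_i)+\tau_ie_i\text{ for all }i\Big\}. \tag{8}$$

The first lemma is a standard form of the atomic description of Sobolev spaces.

**Lemma 1.** *(a) For finitely many $\Delta_Q\in\mathcal P$,*

$$\Big\|\sum_Q\beta_Q\Delta_Q\Big\|_s^2\le C\sum_Q4^{\nu j(Q)}\sup_Q|\Delta_Q|^2.$$

*(b) For every $G$ there are $G_Q\in\mathcal P$ and $\omega_Q\ge0$ with $\sum_Q4^{\nu j(Q)}\omega_Q^2\le C\|G\|_s^2$, such that*

- *$\sup_Q|G_Q|\le\omega_Q$ if $j(Q)=0$;*
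- *$\sup_R|G_R-G_Q|\le\omega_R$ if $R$ is a child of $Q$;*
- *$G_Q(x_i)=G(x_i)$ if $x_i$ is the only site in $Q$.*

*Proof.* (a) Let $a_j$ be the part of the sum at level $j$. The cubes of one level have bounded overlap. Bounding the derivatives of $a_j$ of order at most $m$ therefore gives

$$\int(1+2^{-j}|\xi|)^{2m}|\hat a_j|^2\le C2^{-jd}\sum_{j(Q)=j}\sup_Q|\Delta_Q|^2.$$

Since $0<s<m$, we have $\sum_j4^{-js}(1+2^{-j}|\xi|)^{-2m}\le C(1+|\xi|)^{-2s}$. Apply the Cauchy–Schwarz inequality to $\sum_j\hat a_j(\xi)$ with these weights and integrate.

(b) Split $G=\sum_{i\ge0}G^{(i)}$ into the frequency bands $|\xi|\le1$ and $2^{i-1}<|\xi|\le2^i$. Put $b_i=2^{is}\|G^{(i)}\|_{L^2}$, so that $\sum b_i^2\le C\|G\|_s^2$. The Sobolev inequality on cubes and Bernstein's inequality give, for $|\alpha|\le m$,

$$\sum_{j(Q)=j}\sup_Q|\partial^\alpha G^{(i)}|^2\le C\,2^{d\max(i,j)}\,4^{i|\alpha|}\,\|G^{(i)}\|_{L^2}^2. \tag{9}$$

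For $Q$ of level $j$, let $G_Q$ be the Taylor polynomial of degree $m-1$ of $\sum_{i\le j}G^{(i)}$ at the center of $Q$. Put $\epsilon_Q=\sup_Q|G-G_Q|$. Taylor's theorem and (9) yield

$$2^{\nu j}\Big(\sum_{j(Q)=j}\epsilon_Q^2\Big)^{1/2}\le C\sum_{i>j}2^{-(i-j)\nu}b_i+C\sum_{i\le j}2^{-(j-i)(m-s)}b_i.$$

By Young's inequality, $\sum_Q4^{\nu j(Q)}\epsilon_Q^2\le C\|G\|_s^2$.

On each cube with one site, add a constant to $G_Q$ so that it matches $G$ at that site. This at most doubles the error. At positive levels take $\omega_R=2\epsilon_R+2\sum_Q\epsilon_Q$, where the sum is over the parents of $R$. At level zero take $\omega_Q=2\epsilon_Q+\sup_Q|G|$; the squares of the last terms sum to at most $C\|G\|_s^2$ by (9). □

Applied coordinate by coordinate, Lemma 1 also holds for functions with values in a Euclidean space, with constants independent of its dimension.

We next unfold the cubes into a tree. Unfolding into a tree of paths was used for Lipschitz selections by Fefferman and Shvartsman (2018). The *chain tree* has a root $o$ and one node for each sequence $w=(Q_0,\dots,Q_j)$ in which

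- $Q_0$ has level zero and each later cube is a child of the preceding one;
- $Q_0,\dots,Q_{j-1}$ are crowded, and $Q_j$ contains a site.

The parent $w^+$ is obtained by deleting the last cube. Put $Q_w=Q_j$ and $\pi_w=\prod_{i=1}^j\pi(Q_{i-1},Q_i)$. The tree is finite, and $w$ is a leaf exactly when $Q_w$ contains one site. By (5),

$$\sum_{w:\,Q_w=Q}\pi_w\le1. \tag{11}$$

A *field* assigns a polynomial $P_w$ to each node. Different nodes with the same cube may carry unrelated polynomials. The next lemma shows that any field can still be assembled into one function.

**Lemma 2.** *Given a field with $P_o=0$, put $\Delta_Q=\sum_{w:\,Q_w=Q}\pi_w(P_w-P_{w^+})$ and $G=\sum_Q\beta_Q\Delta_Q$. At each site,*

$$G(x_i)=\sum_{w\text{ leaf}}\pi_w\beta_{Q_w}(x_i)P_w(x_i),\qquad\text{where}\quad\sum_{w\text{ leaf}}\pi_w\beta_{Q_w}(x_i)=1.$$

*Proof.* Put $\chi_o=1$ and $\chi_w=\pi_w\beta_{Q_w}(x_i)$. By (5), the value of $\chi$ at a node that is not a leaf is the sum of its values at the children. The ignored cubes contribute nothing, because they do not contain $x_i$. Hence $G(x_i)=\sum_{w\ne o}\chi_w\{P_w(x_i)-P_{w^+}(x_i)\}$ telescopes to the stated sum. □

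**Proof of Theorem 2**

*Proof.* Unrolling (6) shows that (7) is the minimum, over fields with $P_o=0$, of

$$\sum_{w\ne o}\pi_w4^{\nu j(Q_w)}\|P_w-P_{w^+}\|_{Q_w}^2+\sum_{w\text{ leaf}}\pi_wV_{Q_w}(P_w). \tag{12}$$

Let $(G,e)$ attain (8), and take $P_w=G_{Q_w}$ from Lemma 1(b). By (11), the first sum in (12) is at most $C\|G\|_s^2$. By Lemma 2, the second is at most $\sum e_i^2$. Thus $|F\boldsymbol y|^2\le C\boldsymbol y^TK^{-1}\boldsymbol y$.

Conversely, take a minimizing field and form $G$ as in Lemma 2. The mean-square and supremum norms on a cube are uniformly equivalent on $\mathcal P$. So (11), Jensen's inequality and Lemma 1(a) bound $\|G\|_s^2$ by $C$ times the first sum. Lemma 2 and Jensen's inequality give $y_i-G(x_i)=\tau_ie_i$, with $\sum e_i^2$ at most the second sum. Hence $\boldsymbol y^TK^{-1}\boldsymbol y\le C|F\boldsymbol y|^2$.

It remains to count operations. Represent $U_Q(P)$ as $|M_QP-b_Q|^2+c_Q$, where the $D\times D$ matrix $M_Q$ does not depend on $\boldsymbol y$ and $b_Q$ is linear in $\boldsymbol y$. For a cube with one site, $U_Q(P)$ is a positive multiple of $\{y_i-P(x_i)\}^2$, so $c_Q=0$.

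For a crowded cube, a QR factorization of bounded size gives

$$V_Q(P)=|M'_QP-b'_Q|^2+|r_Q|^2+\sum_R\pi(Q,R)c_R,$$

where $b'_Q$ and $r_Q$ are linear in the vectors $b_R$ of the children. The minimization that defines $U_Q$ multiplies $M'_Q$ and $b'_Q$ by a $D\times D$ matrix and leaves the last two terms unchanged. Those two terms therefore form $c_Q$. Using (5) and the fact that parents of crowded cubes are crowded, we obtain

$$|F\boldsymbol y|^2=\sum_{j(Q)=0}|b_Q|^2+\sum_{Q\text{ crowded}}|r_Q|^2.$$

We take these vectors $b_Q$ and $r_Q$ as the entries of $F\boldsymbol y$. The work is $O(1)$ per site and per crowded cube, and reversing the steps applies $F^T$.

Crowded cubes have level at most $J+C$, and each site lies in $(m+1)^d$ cubes of each level. There are thus $O(nJ)$ crowded cubes, and they are found by sorting at level zero and subdividing. In a fixed bounded set their number is $O(2^{Jd})$, which is $O(n)$ when $h\ge cn^{-1/d}$. □

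## B A Finiteness Principle on Trees

Let $H$ be a Euclidean space, and let $\mathcal V$ be the space of $H$-valued polynomials of degree less than $m$. A *system* consists of the following objects.

- A finite tree with root $o$.
- For each $w\ne o$, a cube $Q_w$ and a weight $\omega_w>0$, with $Q_w\subset Q_{w^+}$ when $w^+\ne o$. We write $|P|_w=\sup_{Q_w}|P|/\omega_w$.
- Finitely many *constraints*. Constraint $i$ is attached to a node $v_i$ and is a seminorm $\varphi_i$ on $\mathcal V\times\mathbb R$. We require $\varphi_i(\Phi P,0)\le\varphi_i(P,0)$ for every linear contraction $\Phi$ of $H$.

Let $S$ be a set of constraints in the subtree of a node $u$. For $t\in\mathbb R$, the *cost* on $S$ of a field on this subtree is the largest of its increments $|P_w-P_{w^+}|_w$ and of the numbers $\varphi_i(P_{v_i},t)$, $i\in S$. When $S$ is not mentioned, it consists of all constraints in the subtree.

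Let $q_{u,S}(P,t)$ be the least cost on $S$ of a field with $P_u=P$. Put

$$q_u^\ell=\max_{|S|\le\ell}q_{u,S},\qquad q_u=\max_Sq_{u,S}.$$

These are seminorms with the same contraction property as the $\varphi_i$. Their restrictions to $t=0$ are denoted by $N_{u,S}$, $N_u^\ell$ and $N_u$.

**Proposition 1.** *There are $k$ and $C$, depending only on $d$ and $m$, such that $q_o\le Cq_o^k$ for every system.*

As in Fefferman (2005), we use Helly-type arguments and an induction over the directions that the constraints leave free. Here the weights are arbitrary, so a direction can become free and cease to be free many times along one path. Lemma 7 keeps the constants from accumulating when this happens.

Let $N$ be any of the seminorms on $\mathcal V$ above. For $p\in\mathcal P$, the value $N(pe)$ is the same for all unit vectors $e\in H$, and we call it $N(p)$. Each $P\in\mathcal V$ can be written as $\sum_bp_be_b$, with at most $D$ orthonormal vectors $e_b$, and

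$$\max_bN(p_b)\le N(P)\le D\max_bN(p_b). \tag{13}$$

When $t=0$, a field starting from $pe$ can be projected onto $e$ without increasing its cost. We regard the result as a scalar field.

For a descendant $v$ of $u$, let $(u,v]$ be the path from $u$ to $v$ with $u$ omitted. Define

$$|P|_{u,v}=\inf\Big\{\max_w|Z_w|_w:\ P=\sum_{w\in(u,v]}Z_w\Big\}.$$

This norm does not increase when the path is lengthened, and it has the contraction property. We say that $N$ is *$(r,a)$-loose* on $(u,v]$ if $|p|_{u,v}\ge aN(p)$ on some $r$-dimensional subspace of $\mathcal P$.

**Lemma 3.** *For each node $v$ and each $\ell\ge1$, there is a set $S(v,\ell)$ of at most $D\ell$ constraints in the subtree of $v$ with the following property. Suppose that $v$ is in the subtree of $u$ and that $q_u^{(D+1)\ell}(P,t)\le M$. Then every field with $P_u=P$ and cost at most $M$ on $S(v,\ell)$ satisfies $q_v^\ell(P_v,t)\le3D^2M$.*

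*Proof.* Consider the linear functionals on $\mathcal P$ that are dominated by $N_{v,S}$ for some $S$ with $|S|\le\ell$. From this compact set, choose a basis of its span with maximal volume. By Cramer's rule, each functional in the set is a combination of the basis with coefficients in $[-1,1]$.

The basis comes from at most $D$ sets $S_b$; let $S(v,\ell)$ be their union. By (13), $N_v^\ell\le D^2\max_bN_{v,S_b}$ on $\mathcal V$.

Given $S$ with $|S|\le\ell$, take a field $P'$ that starts from $P$ and has cost at most $M$ on $S\cup S(v,\ell)$. Then $N_{v,S_b}(P_v-P'_v)\le2M$ for every $b$. Hence $q_{v,S}(P_v,t)\le M+2D^2M$. □

The next lemma is the only place where the special form of the norms $|\cdot|_w$ is used. Put $T=Dm+2$.

**Lemma 4.** *There is $c_0=c_0(d,m)\in(0,1]$ with the following property. Let $u_0,\dots,u_T$ be distinct nodes descending along a path. Let $\psi^0,\dots,\psi^r$ be scalar fields on this path with increments at most one. For $c\in\mathbb R^{r+1}$, put $\psi(c)=\sum_bc_b\psi^b$, and define*

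$$\sigma_w=\min_{|c|_1=1}|\psi_w(c)|_w,\qquad\epsilon=\sum_{w\in(u_0,u_T]}1/\sigma_w.$$

*If $\epsilon\le c_0$, then for some $i<T$,*

$$|\psi_{u_i}(c)|_{u_i,u_{i+1}}\ge c_0|c|_1/\epsilon\qquad\text{for all }c.$$

*Proof.* Since $\epsilon$ is finite, $r+1\le D$. Fix $x\in Q_{u_T}$. Let $X_w$ be the $D\times(r+1)$ matrix with entries $\partial^\alpha\psi_w^b(x)$, $|\alpha|<m$. Let $W_w=\operatorname{diag}(h_w^{|\alpha|}/\omega_w)$, where $h_w$ is the side length of $Q_w$.

Because $x\in Q_w$, the norm $|p|_w$ is uniformly equivalent to $\max_\alpha h_w^{|\alpha|}|\partial^\alpha p(x)|/\omega_w$. Thus the smallest singular value of $W_wX_w$ is at least $\sigma_w/C$, and $\|W_w(X_w-X_{w^+})\|\le C$.

For a set $I$ of $r+1$ rows, let $\mu_I(w)$ be the absolute value of the corresponding minor of $W_wX_w$. Put $\deg I=\sum_{\alpha\in I}|\alpha|$, an integer in $[0,Dm)$. Define

$$\mu=\max_I\mu_I,\qquad\mu_{\ge j}=\max_{\deg I\ge j}\mu_I.$$

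Below $u_1$, we pass from $w^+$ to $w$ in two steps.

1. Replace $W_{w^+}$ by $W_w$. Up to a common factor, this multiplies $\mu_I$ by $(h_w/h_{w^+})^{\deg I}$, where $h_w\le h_{w^+}$. Hence $\mu_{\ge j}/\mu$ does not increase, and $\mu_I/\mu_{\ge\deg I}$ does not decrease.
2. Replace $X_{w^+}$ by $X_w$. We have $W_wX_{w^+}=(\mathrm{Id}+E)W_wX_w$ for a matrix $E$ with $\|E\|\le C/\sigma_w$. Hence each minor changes by at most $C\mu(w)/\sigma_w$.

At each of the $Dm+1$ nodes $u_1,\dots,u_{T-1}$, choose a maximal minor. Two of these, at $u_i$ and $u_{i'}$ with $i<i'$, have the same degree $j$. So $\mu_{\ge j}/\mu=1$ at $u_{i'}$. This ratio increases by at most $C\epsilon$ along any part of the path. For small $c_0$, it is therefore at least $1/2$ at every node from $u_i$ to $u_{i'}$.

Let $I$ be the set chosen at $u_i$. The ratio $\mu_I/\mu_{\ge j}$ equals one at $u_i$, and it decreases by at most $C\epsilon$ before $u_{i'}$. Consequently, for small $c_0$, $\mu_I\ge\mu/4$ at every node from $u_i$ to $u_{i+1}$.

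At these nodes, Cramer's rule expresses every row of $W_wX_w$ through the rows in $I$, with coefficients of size at most $4$. So the square submatrix $(W_wX_w)^I$ has smallest singular value at least $\sigma_w/C$. Writing $z^I=(\partial^\alpha z(x))_{\alpha\in I}$, we obtain

$$|(X_w^I)^{-1}z^I|_1\le C|z|_w/\sigma_w\qquad\text{for all }z\in\mathcal P. \tag{14}$$

Applied to the increments, (14) gives $\|(X_w^I)^{-1}X_{w^+}^I-\mathrm{Id}\|\le C/\sigma_w$ in the operator norm of $|\cdot|_1$. For small $c_0$, multiplying these relations shows that $\|(X_{u_i}^I)^{-1}X_w^I\|\le2$ for $w\in(u_i,u_{i+1}]$.

Finally, if $\psi_{u_i}(c)=\sum_{w\in(u_i,u_{i+1}]}z_w$, then $c=\sum_w(X_{u_i}^I)^{-1}z_w^I$. By (14), $|c|_1\le C\epsilon\max_w|z_w|_w$. □

We prove the following assertion by downward induction on $r$.

> **(H$_r$)** There are $a_r,C_r,k_r\ge1$, depending only on $d$ and $m$, such that $q_o\le C_rq_o^{k_r}$ for every system in which $N_o$ is $(r,a_r)$-loose on $(o,v]$ for every $v\ne o$.

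The hypothesis of (H$_{D+1}$) forces the tree to be a single node, and then $q_o=q_o^1$. So (H$_{D+1}$) holds. The assertion (H$_0$) is Proposition 1.

**Lemma 5.** *If (H$_r$) holds, then $q_o\le C_rq_o^{k_r}$ also holds whenever $N_o^{k_r}$ is $(r,2C_ra_r)$-loose on $(o,v]$ for every $v\ne o$.*

*Proof.* Multiply every constraint by $\lambda\in(0,1]$, and denote the resulting seminorms at the root by $q_{[\lambda]}$ and $N_{[\lambda]}$. Constant fields show that $N_{[\lambda]}(P)\le\lambda\max_i\varphi_i(P,0)$. Each $\varphi_i(P,0)$ is at most a multiple of $N_o^1(P)$, with a factor that may depend on the system. Hence $N_{[\lambda]}\le C_rN_o^{k_r}$ for some $\lambda=2^{-j}$, $j\ge1$.

Whenever this inequality holds at some $\lambda\le1/2$, we have $N_{[2\lambda]}\le2N_{[\lambda]}\le2C_rN_o^{k_r}$. So $N_{[2\lambda]}$ is $(r,a_r)$-loose on every $(o,v]$. Applying (H$_r$) to the rescaled system gives $q_{[2\lambda]}\le C_rq_o^{k_r}$. In particular, the inequality holds at $2\lambda$. Continue until $\lambda=1$. □

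From now on, fix $0\le r\le D$ and assume (H$_{r+1}$). Put

$$\kappa=(D+1)k_{r+1},\qquad L=\kappa^T,\qquad a'=6D^2C_{r+1}a_{r+1},\qquad C'=(3D^2C_{r+1})^T.$$

A *block* at $u$ is a connected set of nodes whose highest node is $u$. Its *exits* are the nodes outside it whose parents are inside it.

**Lemma 6.** *For each node $u$ and each $\ell\ge1$, there is a block $\mathcal G(u,\ell)$ at $u$ with the following properties, in which $\ell_i=\kappa^{T-i}\ell$.*

*(a) The path from $u$ to any exit $v$ contains distinct nodes $u=u_0,u_1,\dots,u_T=v$ such that, for each $i<T$, $N_{u_i}^{\ell_i}$ is not $(r+1,a')$-loose on $(u_i,u_{i+1}]$.*

*(b) For every $(P,t)$, there is a field on the block and its exits with $P_u=P$, for which the following are at most $C'q_u^{L\ell}(P,t)$: all increments, all constraints attached to the block, and all the numbers $q_{u_i}^{\ell_i}(P_{u_i},t)$.*

*Proof.* We first describe one pass with parameter $\ell$. Let $\mathcal R$ consist of $u$ and of those descendants $v$ for which $N_u^{\kappa\ell}$ is $(r+1,a')$-loose on $(u,v]$. This is a block, because looseness is preserved when a path is shortened.

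Form a new system on $\mathcal R$, with root $u$. Keep the constraints attached to $\mathcal R$. For each exit $v$, attach to $v^+$ the constraint

$$(P,t)\mapsto\min_{P'}\max\{|P'-P|_v,\ q_v^\ell(P',t)\}.$$

Denote the seminorms of this system by $\tilde q$ and $\tilde N$. Given $k_{r+1}$ of its constraints, replace each one that comes from an exit $v$ by the set $S(v,\ell)$. This gives at most $\kappa\ell$ original constraints. Lemma 3 then yields

$$\tilde q_u^{\,k_{r+1}}\le3D^2q_u^{\kappa\ell}.$$

It follows that $\tilde N_u^{k_{r+1}}$ is $(r+1,2C_{r+1}a_{r+1})$-loose on every path from $u$ in $\mathcal R$. By Lemma 5, $\tilde q_u\le3D^2C_{r+1}q_u^{\kappa\ell}$. So there is a field on $\mathcal R$ and its exits whose increments, constraints in $\mathcal R$, and values of $q_v^\ell$ at the exits obey this bound.

Now make one pass from $u$ with parameter $\ell_1$. From each of its exits make a pass with parameter $\ell_2$, and so on, for $T$ rounds. Let $\mathcal G(u,\ell)$ be the union of the resulting blocks. Property (a) holds by the definition of an exit. Property (b) follows by starting each pass from the value reached by the previous one. □

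Put $c_1=c_0/a'$ and $C''=DC'(1+4/c_1)$. It is essential that $C''$ does not depend on the numbers $\Lambda$ and $\eta$ in the next lemma.

**Lemma 7.** *Let $\Lambda\ge1$, $0<\eta\le1$, and $a=4D(\Lambda+1/c_1)/\eta$. Suppose that $N_o$ is $(r,a)$-loose on $(o,v]$ for every $v\ne o$. Let $P\in\mathcal V$ satisfy*

$$N_u^{L\ell}(P)\le M,\qquad|P|_{o,u}\le\Lambda M.$$

*Then, for $t=0$, some field on the whole subtree of $u$ starts from $P$, has cost at most $C''M$, and satisfies $N_v(P_v)\le\eta C''M$ at every exit $v$ of $\mathcal G(u,\ell)$.*

*Proof.* By (13), it suffices to treat a scalar $P$ and lose a factor $D$. Apply Lemma 6(b) and divide by $C'M$. We obtain a scalar field $\delta$ on $\mathcal G=\mathcal G(u,\ell)$ and its exits. Its increments, its constraints in $\mathcal G$, and the numbers $N_{u_i}^{\ell_i}(\delta_{u_i})$ are at most one. Also $|\delta_u|_{o,u}\le\Lambda$.

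For each node $w\ne u$ at which $\delta$ is defined, put

$$d_w=\min\{|\delta_w-p|_w:\ p\in\mathcal P,\ N_w(p)\le\eta\}.$$

We claim that, for every exit $v$,

$$\sum_{w\in(u,v]}\min(1,1/d_w)\ge c_1/4. \tag{15}$$

Take an $r$-dimensional subspace that witnesses the looseness of $N_o$ on $(o,v]$. A basis $p_1,\dots,p_r$ of maximal volume in the ball $\{|p|_{o,v}\le a\}$ of this subspace satisfies

$$N_o(p_b)\le1,\qquad\Big|\sum_bc_bp_b\Big|_{o,v}\ge a\max_b|c_b|. \tag{16}$$

Let $\psi^b$ be a scalar field on the whole tree that starts from $p_b$ and has cost at most one. Put $\psi^0=\delta$, and apply Lemma 4 to the nodes $u_0,\dots,u_T$ of Lemma 6(a).

We have $N_{u_i}^{\ell_i}(\psi_{u_i}(c))\le|c|_1$ for every $i$. If $\sum1/\sigma_w\le c_1$, Lemma 4 would therefore make some $N_{u_i}^{\ell_i}$ $(r+1,a')$-loose on $(u_i,u_{i+1}]$, contrary to Lemma 6(a). Thus, with $z_w=\min(1,1/\sigma_w)$,

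$$Z:=\sum_{w\in(u,v]}z_w\ge c_1.$$

Let $c^w$, with $|c^w|_1=1$, attain $\sigma_w$. Its sign is at our disposal. For any choice of these signs,

$$\sum_wz_w\sum_{b\ge1}c_b^wp_b=\sum_wz_w\psi_w(c^w)-\sum_wz_w\Big\{c_0^w\delta_w+\sum_{b\ge1}c_b^w(\psi_w^b-p_b)\Big\}.$$

In the norm $|\cdot|_{o,v}$, the first sum on the right is at most one, because $z_w\sigma_w\le1$. Each expression in braces is at most $\Lambda$, because $|\delta_w|_{o,v}\le\Lambda$ and $|\psi_w^b-p_b|_{o,v}\le1$.

For each $b\ge1$ in turn, choose the signs so that $c_b^w\ge0$ for all $w$, and use (16). Summing over $b$ gives

$$\sum_wz_w\sum_{b\ge1}|c_b^w|\le D(1+\Lambda Z)/a\le\eta Z/4.$$

Hence the nodes with $\sum_{b\ge1}|c_b^w|\le\eta/2$ carry at least half of $Z$. At such a node $|c_0^w|\ge1/2$. The polynomial $p=-\sum_{b\ge1}c_b^w\psi_w^b/c_0^w$ then satisfies $N_w(p)\le\eta$ and $|\delta_w-p|_w\le2\sigma_w$. So $d_w\le2\sigma_w$ at these nodes, which proves (15).

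We now modify $\delta$. For each $w$, choose a scalar field $\gamma^w$ on the subtree of $w$, with cost at most $\eta$, such that $|\delta_w-\gamma_w^w|_w=d_w$. Define $B_u=0$ and

$$B_w=\min\Big\{1,\ \frac4{c_1}\sum_{w'\in(u,w]}\min(1,1/d_{w'})\Big\},\qquad b_w=B_w-B_{w^+}.$$

By (15), $B_v=1$ at every exit. Below the exits, set $B_w=1$ and $b_w=0$. Then

$$\tilde\delta_w=(1-B_w)\delta_w+\sum_{w'\in(u,w]}b_{w'}\gamma_w^{w'}$$

defines a field on the whole subtree of $u$, and it starts from $\delta_u$.

At each node, $\tilde\delta$ is a convex combination of fields whose constraints there are at most one. Its increment at $w$ is a convex combination of increments of $\delta$ and of the earlier $\gamma^{w'}$, plus the term $b_w(\gamma_w^w-\delta_w)$. That term has norm $b_wd_w\le4/c_1$. So the cost of $\tilde\delta$ is at most $1+4/c_1$.

On the subtree of an exit $v$, the field $\tilde\delta$ is a fixed convex combination of the $\gamma^{w'}$. Hence $N_v(\tilde\delta_v)\le\eta$. Multiplying by $C'M$ and summing over the components of $P$ completes the proof. □

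**Proof of Proposition 1**

*Proof.* It remains to deduce (H$_r$) from (H$_{r+1}$). Define, in this order,

$$M_0=3D^2C'+1,\qquad M_1=M_0+3D^2,\qquad C_r=M_0+(C'')^2M_1,$$

$$\Lambda=C_r+1,\qquad\eta=\frac1{(C'')^2M_1},\qquad k_r=(D+1)L^2.$$

Let $a_r$ be the number $a$ of Lemma 7 for these values of $\Lambda$ and $\eta$. Assume the hypothesis of (H$_r$), and let $q_o^{k_r}(P,t)\le1$. We construct a field of cost at most $C_r$ that starts from $P$.

The construction proceeds through blocks $\mathcal G(u,L)$, first with $u=o$ and then from the exits of each block in turn. At the top $u$ of each block we maintain two properties: $q_u^L(P_u,t)\le M_0$, and all increments on $(o,u]$ are at most $C_r$. They hold at $o$.

Take a field from $P$ with cost at most one on $S(u,L^2)$, and let $P_u^*$ be its value at $u$. By Lemma 3, $q_u^{L^2}(P_u^*,t)\le3D^2$. Also $|P_u^*-P|_{o,u}\le1$. The difference $Y=P_u-P_u^*$ therefore satisfies

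$$N_u^L(Y)\le M_1,\qquad|Y|_{o,u}\le\Lambda.$$

Lemma 7 with $\ell=1$ gives $N_u(Y)\le C''M_1$. We may therefore apply Lemma 7 again, with $\ell=L$ and $M=C''M_1$. This gives a field from $Y$ that has cost at most $(C'')^2M_1$ for $t=0$ and satisfies $N_v\le1$ at the exits $v$ of $\mathcal G(u,L)$.

Lemma 6(b), with $\ell=L$, gives a field from $P_u^*$ on the same block and its exits. Its increments, its constraints, and its values of $q_v^L$ at the exits are at most $3D^2C'$.

The sum of these two fields starts from $P_u$. Its increments and its constraints in the block are at most $C_r$, and $q_v^L\le M_0$ at each exit. Both properties thus pass to the next blocks. Since the tree is finite, the construction ends with a field of cost at most $C_r$. By homogeneity, $q_o\le C_rq_o^{k_r}$. □

## C Proof of Theorem 1

Let $k$ be the constant of Proposition 1. Call a vector *$k$-sparse* if it has at most $k$ nonzero entries.

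**Lemma 8.** *There is $C_*=C_*(d,\nu)\ge1$ with the following property. If $n\times n$ matrices $f$ and $g$ satisfy $|f\lambda|\le|g\lambda|$ for every $k$-sparse $\lambda$, then*

$$\operatorname{tr}(fK^{-1}f^T)\le C_*\operatorname{tr}(gK^{-1}g^T).$$

*Proof.* Regard the columns $f_i$ and $g_i$ as data with values in $H=\mathbb R^n$. Applying (8) to each row of $g$, we find an $H$-valued function $G$ and vectors $e_i$ with

$$g_i=G(x_i)+\tau_ie_i,\qquad\|G\|_s^2+\sum_i|e_i|^2=\operatorname{tr}(gK^{-1}g^T).$$

Take $G_Q$ and $\omega_Q$ from Lemma 1(b), and fix $\epsilon>0$. Form a system on the chain tree with weights $\omega_w=\omega_{Q_w}+\epsilon$. To each leaf whose cube contains $x_i$, attach the constraint

$$(P,t)\mapsto\frac{|P(x_i)-tf_i|}{\tau_i|e_i|+\epsilon}.$$

Any $k$ constraints involve at most $k$ sites. By hypothesis, the assignment $g_i\mapsto f_i$ for these sites defines a linear contraction on the span of the corresponding $g_i$. Extend it by zero on the orthogonal complement to a contraction $\Phi$ of $H$. For $t=1$, the field with $P_o=0$ and $P_w=\Phi G_{Q_w}$ has cost at most one on these constraints. Thus $q_o^k(0,1)\le1$.

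Proposition 1 now gives a field with $P_o=0$ and cost at most $C$ on all constraints. Let $G'$ be the function assembled from it in Lemma 2. By (11), $\sup_Q|\Delta_Q|\le C(\omega_Q+\epsilon)$. Lemmas 1(a) and 2 then give

$$\|G'\|_s^2\le C\sum_Q4^{\nu j(Q)}(\omega_Q+\epsilon)^2,\qquad|G'(x_i)-f_i|\le C(\tau_i|e_i|+\epsilon),$$

where the sum is over the finitely many cubes of the tree.

We may therefore write $f_i=G'(x_i)+\tau_ie'_i+e''_i$, with $|e'_i|\le C|e_i|$ and $|e''_i|\le C\epsilon$. Apply (8) to the data $f_i-e''_i$, use Lemma 1(b), and let $\epsilon\to0$. □

**Proof of Theorem 1**

*Proof.* Let $\mathcal C$ be the convex cone generated by the matrices $K^{1/2}\lambda\lambda^TK^{1/2}$ with $\lambda$ $k$-sparse. It is closed, because it is generated by a compact set of matrices of trace one. We claim that $\mathcal C$ meets the compact convex set

$$\mathcal S=\{S:\ I\preceq S\preceq C_*I\}.$$

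If it did not, some symmetric matrix $Z$ would satisfy $\operatorname{tr}(ZS)\le0$ on $\mathcal C$ and $\operatorname{tr}(ZS)>0$ on $\mathcal S$. Write $Z=Z_+-Z_-$ for its positive and negative parts, and put

$$f=Z_+^{1/2}K^{1/2},\qquad g=Z_-^{1/2}K^{1/2}.$$

The first inequality says that $|f\lambda|\le|g\lambda|$ for every $k$-sparse $\lambda$. By Lemma 8, $\operatorname{tr}Z_+\le C_*\operatorname{tr}Z_-$. Now take $S\in\mathcal S$ equal to the identity on the range of $Z_+$ and to $C_*$ times the identity on its orthogonal complement. The second inequality gives $\operatorname{tr}Z_+>C_*\operatorname{tr}Z_-$, a contradiction.

Hence there are finitely many $k$-sparse vectors $\lambda_b$ with

$$K^{-1}\preceq\sum_b\lambda_b\lambda_b^T\preceq C_*K^{-1}.$$

We finish with the theorem of Batson *et al.* (2012). In the form needed here, it states that if $S=\sum_b\lambda_b\lambda_b^T$ is positive definite of order $n$, then there are weights $t_b\ge0$, at most $2n$ of them nonzero, such that

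$$S\preceq\sum_bt_b\lambda_b\lambda_b^T\preceq34\,S.$$

The matrix $F$ whose rows are the nonzero vectors $t_b^{1/2}\lambda_b^T$ satisfies (3) with $C=34C_*$. □
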